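# Recirculation in Deep Linear Autoencoders: Convergence, Divergence, and Cycles

Claude

*Autonomous unpublished manuscript*

## Abstract

Recirculation trains a circular autoencoder by local rules, using the forward connections to carry error information. Baldi and Sadowski proved convergence of its averaged linear equations for a one-dimensional input, in chains of single units and in networks with one hidden layer. Here we study these equations in every dimension, depth, and width, for a positive definite input covariance. If the initial map to the last hidden layer is injective, the weights converge exponentially and the reconstruction error tends to zero. The exponent is at least the smallest eigenvalue of the covariance. More generally, suppose that the first layer is initially injective, or attains its rank on one eigenspace of the covariance. Then the weights converge exponentially if no later hidden layer lowers that rank, and diverge at least exponentially otherwise. The hypothesis on the first layer cannot be dropped: we construct a periodic solution with 20 inputs and 12 hidden units.

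## 1 Introduction

A physical neural system can only use learning rules whose variables are available at the synapse. Recirculation [1, 2] meets this constraint in an autoencoder whose output layer coincides with its input layer. The reconstruction is sent around the loop a second time, and each synapse uses the resulting change in postsynaptic activity as its error signal. Only the top layer then follows the gradient of the error. Convergence is therefore not automatic, even when all the units are linear.

The convergence theorems of Baldi and Sadowski [2] concern a single input unit. In this work the input dimension, the depth, and the hidden widths are arbitrary, and the input covariance $\Sigma$ is positive definite. We show that the averaged linear equations learn the identity map from every initial condition for which the last hidden layer retains all of the input. No smallness, symmetry, or commutation assumption is made on the initial weights.

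The same proof handles bottlenecks when the first layer is initially injective or attains its rank on an eigenspace of $\Sigma$. In that setting, a comparison of two initial ranks decides between exponential convergence and divergence.

Section 2 gives the equations and reviews earlier work. Section 3 proves the main theorem. Section 4 shows that bottlenecks can produce non-critical limits and, outside the hypothesis of the main theorem, periodic solutions. The periodic solution is constructed in the Appendix.

## 2 Circular Autoencoders and Recirculation

### 2.1 The Learning Equations

Consider the linear circular architecture $\mathcal A^*[N,N_1,\dots,N_{L-1},N]$ with $L\ge2$. The matrix $A_h$ connects layer $h-1$ to layer $h$. Put

$$P_0=Id,\qquad P_h=A_h\cdots A_1,\qquad P=P_L,\qquad R=(Id-P)\Sigma .$$

Here $\Sigma$ is the second moment matrix of the input, which we call its covariance. Unless stated otherwise, its eigenvalues satisfy $\lambda_1\ge\dots\ge\lambda_N>0$. The reconstruction error is

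$$\mathcal E=\tfrac12\operatorname{tr}\big((Id-P)\Sigma(Id-P)^\top\big).$$

In the limit of small learning rates, error recirculation and output recirculation both give the system [2, Equations 20 and 35]

$$\dot A_h=P_hRP_{h-1}^\top\quad(1\le h\le L-1),\qquad \dot A_L=RP_{L-1}^\top. \tag{1}$$

We write $\|\cdot\|$ for the Frobenius norm. The letters $c,C$ denote positive constants that may depend on the architecture, $\Sigma$, and the initial weights, but not on time.

### 2.2 Earlier Work

Hinton and McClelland [1] introduced recirculation and related it to gradient descent under restrictive conditions, including symmetric weights. Baldi and Sadowski [2] interpreted it as an adaptive version of random backpropagation [3]. They proved that (1) converges to $P=1$ in two cases, apart from explicit degenerate initial conditions: (1) the chain $\mathcal A^*[1,1,\dots,1]$ (their Theorem 6.1); and (2) the architecture $\mathcal A^*[1,N_1,1]$ (their Theorem 6.4). To our knowledge these are the closest results, and no global convergence theorem for (1) with $N>1$ was available.

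Circular autoencoders were developed further experimentally in [6]. The related PEPITA rule [7] was analyzed in [8] in a two-layer teacher-student model. Convergence theorems exist for other linear learning systems, including fixed random feedback [4, 5], gradient flow [9], and a Hebbian/anti-Hebbian network [10]. These concern different equations and are not used here.

Two ingredients below have precedents. Equation (8) is the matrix form of the coupling between consecutive weights found for chains in [2, Equation 42]. A log-determinant term like the one in our Lyapunov function appears in the infomax objective of Bell and Sejnowski [11].

## 3 Circular Autoencoder: Analysis of the General Linear Case

### 3.1 Global Existence and Conservation of Rank

Let $T_h=\sum_{j=0}^{h-1}P_j^\top P_j$. Since $\dot P_h=\dot A_hP_{h-1}+A_h\dot P_{h-1}$, induction on $h$ gives

$$\dot P_h=P_hRT_h\qquad(1\le h\le L-1). \tag{2}$$

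**Lemma 3.1** *Every solution of (1) exists for all $t\ge0$. For $h\le L-1$, the range of $P_h(t)$ does not depend on $t$.*

*Proof.* With $Z=\Sigma^{-1/2}P\Sigma^{1/2}$, we have

$$\frac{d}{dt}\,\tfrac12\operatorname{tr}(A_L^\top\Sigma^{-1}A_L)=\operatorname{tr}Z-\|Z\|^2\le\frac N2-\frac12\|Z\|^2 .$$

Hence, on any bounded interval of existence, $A_L$ is bounded and $R$ is integrable. The matrix $T_h$ involves only $P_0,\dots,P_{h-1}$. Gronwall's inequality applied to (2) therefore bounds $P_1,\dots,P_{L-1}$ in turn. By (1) every $\dot A_h$ is integrable, so the solution cannot blow up.

Finally, (2) gives $P_h(t)=P_h(0)G_h(t)$, where $G_h$ is the invertible solution of $\dot G_h=G_hRT_h$ with $G_h(0)=Id$. ∎

In particular, the ranks

$$r=\operatorname{rank}A_1,\qquad q=\operatorname{rank}P_{L-1}\le r$$

are conserved.

Let $V_h$ be the range of $P_h$ for $h\le L-1$, and let $V_L=\mathbb R^N$. Then $A_h$ maps $V_{h-1}$ into $V_h$, and $\dot A_h$ vanishes on $V_{h-1}^\perp$. So $A_h$ is constant on $V_{h-1}^\perp$, and the restricted maps $V_{h-1}\to V_h$, written in orthonormal bases, again satisfy (1). In the rest of this section and in Section 4.1, we work with these restrictions. Thus $P_1,\dots,P_{L-1}$ are surjective, and $A_1$ is an $r\times N$ matrix.

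### 3.2 A Lyapunov Function

We use the following hypothesis on the first layer.

> **(H)** Either $r=N$, or $r\ge1$ and the restriction of $A_1(0)$ to some eigenspace of $\Sigma$ has rank $r$.

The least-squares reconstruction of the input from the first hidden layer is the map

$$P_*=\Sigma A_1^\top(A_1\Sigma A_1^\top)^{-1}A_1 .$$

It equals $Id$ when $r=N$. Put $\Delta=P-P_*$. Since $P$ factors through $A_1$,

$$\Delta P_*=\Delta,\qquad \Sigma P_*^\top=P_*\Sigma,\qquad (Id-P_*)\Sigma P^\top=0. \tag{3}$$

If $r=N$, define $\Gamma=Id$ and $J=A_1\Sigma A_1^\top$. Otherwise, let $\sigma$ be the eigenvalue in (H), let $\Pi$ be the orthogonal projection onto its eigenspace, and define $\Gamma=\sigma\Sigma^{-1}$ and $J=\sigma A_1\Pi A_1^\top$. In both cases,

$$\Gamma\succeq\lambda_N\Sigma^{-1},\qquad J\preceq A_1\Sigma A_1^\top .$$

Set

$$\ell=\tfrac12\log\det J,\qquad W=\tfrac12\operatorname{tr}(A_L^\top\Gamma A_L)-\ell .$$

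**Lemma 3.2** *Under (H), $J$ remains positive definite and*

$$\dot W=-\operatorname{tr}(\Gamma\Delta\Sigma\Delta^\top)\le-\lambda_N\|\Sigma^{-1/2}\Delta\Sigma^{1/2}\|^2. \tag{4}$$

*Proof.* By (3),

$$RP^\top=-\Delta\Sigma P^\top=-\Delta\Sigma\Delta^\top-\Delta\Sigma .$$

The first term of $W$ has derivative $\operatorname{tr}(\Gamma RP^\top)$. It therefore suffices to show that $\dot\ell=-\operatorname{tr}(\Gamma\Delta\Sigma)$.

If $r=N$, then $A_1$ is invertible and $\dot A_1=A_1R$. Thus $\dot\ell=\operatorname{tr}R=-\operatorname{tr}(\Delta\Sigma)$.

In the other case, write

$$\dot A_1=E_1A_1\Sigma,\qquad E_1=Id-A_1A_L\cdots A_2. \tag{5}$$

Then $\frac{d}{dt}(A_1\Pi)=\sigma E_1A_1\Pi$, so $A_1\Pi$ keeps rank $r$. Liouville's formula gives

$$\dot\ell=\sigma\operatorname{tr}E_1=\sigma(r-\operatorname{tr}P)=-\sigma\operatorname{tr}\Delta=-\operatorname{tr}(\Gamma\Delta\Sigma).\qquad∎$$

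For $r=N$ the lemma takes a simple form: at every depth, $\frac12\|A_L\|^2-\log|\det A_1|$ decreases at the rate $2\mathcal E$. In general we record that

$$c\|A_L(t)\|^2+c\int_0^t\|\Delta\|^2\le W(0)+\ell(t),\qquad \ell\le r\log\|A_1\|+C. \tag{6}$$

The function $W$ is not bounded below, so a second identity is needed to control the hidden layers.

### 3.3 The Hidden Layers

Assume in this subsection that $q=r\ge1$. Then $A_2,\dots,A_{L-1}$ are invertible $r\times r$ matrices. Write

$$Q=P_{L-1},\qquad T=T_{L-1},\qquad K=Q\Sigma Q^\top .$$

We have $\dot Q=QRT$ and $P_*=\Sigma Q^\top K^{-1}Q$.

**Lemma 3.3** *If $q=r\ge1$, then*

$$\frac{d}{dt}\Big(\tfrac12\|A_{L-1}\|^2-\operatorname{tr}P+\tfrac12\log\det K\Big)=\operatorname{tr}(\Delta^2\Sigma T), \tag{7}$$

*and, for $1\le h\le L-2$,*

$$\log|\det A_{h+1}|-\tfrac12\|A_h\|^2\ \text{ is constant.} \tag{8}$$

*Proof.* The derivatives of $\frac12\|A_{L-1}\|^2$, $\operatorname{tr}P$, and $\frac12\log\det K$ are, respectively,

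$$\operatorname{tr}(QRQ^\top),\qquad \operatorname{tr}(QRQ^\top)+\operatorname{tr}(PRT),\qquad \operatorname{tr}(P_*RT).$$

The left side of (7) is therefore $-\operatorname{tr}(\Delta RT)$. By (3), $\Delta R=\Delta(P_*-P)\Sigma=-\Delta^2\Sigma$, which proves (7).

For (8), note that $\dot A_{h+1}=A_{h+1}P_hRP_h^\top$. Both terms in (8) then have derivative $\operatorname{tr}(P_hRP_h^\top)$. ∎

### 3.4 Convergence and Divergence

Under (H), the two conserved ranks determine whether learning converges.

**Theorem 3.4** *Let $\Sigma$ be positive definite, let the depth and widths be arbitrary, and assume (H).*

1. *If $q=r$, all the weights converge exponentially to an equilibrium at which $P=P_*$. The matrices $A_1,\dots,A_{L-1}$ are within $O(e^{-\lambda_Nt})$ of their limits.*
2. *In particular, if $P_{L-1}(0)$ is injective, then (H) holds automatically and $\|Id-P(t)\|=O(e^{-\lambda_Nt})$. All the weights converge at this rate.*
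3. *If $q<r$, then $\|A_1(t)\|\ge c\exp\big(\lambda_N(r-q)t/r\big)$ for all $t\ge0$.*

*Proof.* We begin with part 3. The matrix $\Sigma^{-1/2}P_*\Sigma^{1/2}$ is an orthogonal projection of rank $r$, and $\Sigma^{-1/2}P\Sigma^{1/2}$ has rank at most $q$. By the Eckart–Young theorem, their squared distance is at least $r-q$. Hence (4) gives

$$\ell(t)\ge-W(t)\ge\lambda_N(r-q)t-W(0).$$

The second inequality in (6) yields part 3.

From now on let $q=r$. We proceed in three steps.

*Step 1: The weights are bounded.* Fix $t$ and put

$$m=3+\max_{s\le t}\|A_{L-1}(s)\|.$$

All the estimates in this step hold throughout $[0,t]$, with constants independent of $t$.

For $1\le h\le L-2$, Equation (8) gives

$$|\det A_{h+1}|\ge c,\qquad \|A_h\|^2\le C+2r\log\|A_{h+1}\| .$$

Descending from $h=L-2$, we obtain $\|A_h\|^2\le C\log m$ for all these $h$. In particular $\|A_1\|\le Cm$, which also holds when $L=2$. Then (6) gives

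$$\|A_L\|^2\le C\log m,\qquad \int_0^t\|\Delta\|^2\le C\log m,\qquad \ell\ge-W(0). \tag{9}$$

It follows that

$$\|T\|\le C(\log m)^{L-2},\qquad |\operatorname{tr}P|\le Cm(\log m)^{(L-1)/2},$$

and

$$\det K\ge\det J\prod_{h=2}^{L-1}(\det A_h)^2\ge c .$$

Now integrate (7), insert these bounds, and take the maximum over $[0,t]$. The result is

$$(m-3)^2\le C+Cm(\log m)^{(L-1)/2}+C(\log m)^{L-1}.$$

So $m$ is bounded independently of $t$, and all the weights are bounded. The lower bounds on the determinants show that $K^{-1}$ and $A_2^{-1},\dots,A_{L-1}^{-1}$ are bounded too.

*Step 2: $\Delta$ tends to zero.* By (9), $\|\Delta\|^2$ is integrable on $[0,\infty)$. By Step 1 it has a bounded derivative, so it tends to zero. Define

$$A_*=\Sigma Q^\top K^{-1},\qquad X=A_L-A_*,\qquad E=Id-QA_L=-QX .$$

Since $\Delta=XQ$ and $QA_*=Id$, we have $X=\Delta A_*\to0$.

*Step 3: The convergence is exponential.* The equations of motion give

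$$QR=EQ\Sigma,\qquad \dot Q=EQ\Sigma T,\qquad \dot A_L=-XK .$$

Therefore $\dot E=-E(K+Q\Sigma TA_L)$ and $\dot K=O(\|X\|)$. Let $y=\operatorname{tr}(EKE^\top)$, which is comparable to $\|E\|^2$. Substituting $A_L=A_*+X$, we find

$$\dot y=-2\operatorname{tr}\Big(E\big(K^2+Q\Sigma T\Sigma Q^\top\big)E^\top\Big)+O(\|X\|\,y).$$

We have $K^2\succeq cK$. Since $T\succeq Id$, we also have $Q\Sigma T\Sigma Q^\top\succeq\lambda_NK$. Hence

$$\dot y\le-(2\lambda_N+2c-C\|X\|)\,y ,$$

and Step 2 gives $\|E\|=O(e^{-\lambda_Nt})$.

For $h\le L-1$,

$$P_hR=(A_{L-1}\cdots A_{h+1})^{-1}EQ\Sigma ,$$

so $\dot A_h=O(e^{-\lambda_Nt})$. Thus the hidden layers and $A_*$ converge at the stated rate, and $\dot A_*=O(e^{-\lambda_Nt})$. From $\dot X=-XK-\dot A_*$ and $K\succeq c\,Id$, it follows that $X$ decays exponentially. The whole trajectory converges, so its limit is an equilibrium, and $\Delta=0$ there. This proves part 1.

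If $P_{L-1}(0)$ is injective, then $q=r=N$, $P_*=Id$, and $X=-Q^{-1}E$. Part 2 follows. ∎

For $N=1$, part 2 contains the convergence statements of Theorems 6.1 and 6.4 of [2], and adds a rate.

### 3.5 Consequences and Variations

For almost every initial condition, $r=\min(N,N_1)$ and $q=\min(N,N_1,\dots,N_{L-1})$. Moreover, (H) holds almost everywhere if $N_1\ge N$, or if some eigenvalue of $\Sigma$ has multiplicity at least $N_1$. This gives the following classification.

| First hidden layer | Other hidden layers | Outcome for almost every initial condition |
|---|---|---|
| $N_1\ge N$ | all $N_h\ge N$ | convergence, with $P\to Id$ |
| $N_1\ge N$ | some $N_h<N$ | divergence |
| $N_1<N$, some multiplicity $\ge N_1$ | all $N_h\ge N_1$ | convergence, with $P-P_*\to0$ |
| $N_1<N$, some multiplicity $\ge N_1$ | some $N_h<N_1$ | divergence |

The table covers every architecture when the data are white, and every positive definite $\Sigma$ when $N_1=1$. It also covers $\Sigma=\sigma Id+M$, with $M\succeq0$ of rank $k$, when $N_1\le N-k$.

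**Learning rates.** Suppose that layer $h$ learns at its own constant rate $\eta_h>0$. Set $c_0=c_L=1$ and $c_h=\sqrt{\eta_{h+1}/\eta_1}$ for $1\le h\le L-1$. The matrices $(c_h/c_{h-1})A_h$ then satisfy (1) in the time variable $\eta_1t$, with the same product $P$. So the theorem applies in this time variable. In a linear network, the convex combinations of activities in [2, Section 4.2], with mixing coefficient less than one, only multiply the error signals by positive layer-dependent constants. They are therefore covered as well.

**Singular data.** Positive definiteness is needed. Take $\Sigma=\operatorname{diag}(1,0)$, $A_1=(b,\beta)$, and $A_2=(a,\alpha)^\top$. Then

$$\dot b=b(1-ab-\alpha\beta),\qquad \dot a=b(1-ab),\qquad \dot\alpha=-\alpha b^2,\qquad \dot\beta=0 .$$

If $\alpha\beta>1$ and $|b|$ is initially small enough, then $b\to0$ exponentially and $P\Sigma\to0$. This happens although one hidden unit suffices to represent the data.

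## 4 Circular Autoencoder: Analysis of Bottlenecks

### 4.1 The Limit and the Principal Subspace

The global minima of $\mathcal E$ project the data onto a principal subspace [12], and recirculation is described in [2] as converging to critical points of the error. With a bottleneck this fails in general, even when the weights converge.

**Theorem 4.1** *Let $\Sigma$ be positive definite, and assume (H) and $q=r<N$. If the row space of $A_1(0)$ is not invariant under $\Sigma$, the limit in Theorem 3.4 is not a critical point of $\mathcal E$.*

*Proof.* We have $E_1A_1=-A_1\Delta$, and $A_1$ has a bounded right inverse. So the matrix $E_1$ in (5) decays exponentially.

Let $\Pi_\mu$ be the orthogonal projection onto the eigenspace of any eigenvalue $\mu$ of $\Sigma$. Then $\frac d{dt}(A_1\Pi_\mu)=\mu E_1A_1\Pi_\mu$. Since $E_1$ is integrable, the fundamental solution of this equation has an invertible limit. Hence $A_1\Pi_\mu$ has the same rank at $t=0$ and at $t=\infty$.

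The row space of $A_1$ is invariant under $\Sigma$ exactly when $\sum_\mu\operatorname{rank}(A_1\Pi_\mu)=r$. It is therefore not invariant in the limit.

At the limit, $P=P_*$ gives $A_L\cdots A_2=\Sigma A_1^\top(A_1\Sigma A_1^\top)^{-1}$. The gradient of $\mathcal E$ with respect to $A_1$ is $-(A_L\cdots A_2)^\top R$. If it vanished, we would have $A_1\Sigma=A_1\Sigma P_*$. The rows of the right side lie in the row space of $A_1$, so that space would be invariant, a contradiction. ∎

Thus, in the third row of the table, the limit is almost never a critical point unless $\Sigma$ is a multiple of the identity. The smallest example is $\mathcal A^*[2,1,2]$.

### 4.2 The Linear $\mathcal A^*[20,12,20]$ Case

One might hope that $q=r$ alone implies convergence. The next theorem shows that it does not. It also shows that the rank $r$ required on an eigenspace in (H) cannot be lowered to $r-2$.

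**Theorem 4.2** *For $\mathcal A^*[20,12,20]$, there is a positive definite $\Sigma$ for which (1) has a non-constant periodic solution with $q=r=12$. Moreover, $\Sigma$ can be chosen to have an eigenspace on which $A_1$ has rank $10$.*

The proof is given in the Appendix.

## 5 Conclusion

For a positive definite covariance, the averaged linear recirculation equations learn the identity exponentially fast whenever the last hidden layer initially retains all of the input. Depth and width play no further role in this conclusion. Bottlenecks change the picture. Under (H), a drop in rank after the first layer forces divergence, and a bottleneck in the first layer alone gives a limit that is typically not a critical point for non-white data. Without (H), learning can cycle.

We have not determined whether the periodic solution is attracting. It remains open whether, for an arbitrary positive definite $\Sigma$, almost every trajectory with $q=r<N$ converges. Non-linear units, finite step sizes, and the multiple-cycle rules of [2] are not treated here.

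## Appendix. Proof of Theorem 4.2

### A1. Reduction to a Complex System

It suffices to find a Hermitian positive definite $\Sigma$ on $\mathbb C^{10}$, together with non-constant periodic matrices $A\in\mathbb C^{10\times6}$ and $B\in\mathbb C^{6\times10}$, such that $B$ has rank 6 and

$$\dot A=B^*-ABB^*,\qquad \dot B=(Id-BA)B\Sigma. \tag{10}$$

Indeed, $A_1=B\Sigma^{-1/2}$ and $A_2=\Sigma^{1/2}A$ then solve (1) with adjoints in place of transposes. Regarding complex matrices as real matrices of twice the size turns adjoints into transposes and doubles ranks.

### A2. A Family of Rotating Solutions

Indices $l,m$ run from 1 to 5. Take distinct nonzero integers $\omega_l$, positive numbers $\varepsilon$ and $\rho_l$, and numbers $s_l\in(0,\frac15)$. Put $n_l=\frac15-s_l$ and define

$$\zeta_{lm}=\frac{\rho_l}{\rho_l+i(\omega_l-\omega_m)},\qquad \gamma_m=\frac{n_m}{1-i\varepsilon\omega_m-\sum_ls_l\zeta_{lm}},$$

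$$d=1-\sum_m\gamma_m,\qquad Y_l=1-\sum_m\zeta_{lm}\gamma_m,\qquad w_l=\frac d5-s_lY_l .$$

The denominator of $\gamma_m$ is nonzero because $|\zeta_{lm}|\le1$ and $\sum_ls_l<1$. We show that (10) has the required solution provided that

$$\operatorname{Re}w_l=0\quad\text{and}\quad\omega_l\operatorname{Im}w_l>0\qquad\text{for every }l. \tag{11}$$

Let $f_1,g_1,\dots,f_5,g_5$ be an orthonormal basis of $\mathbb C^{10}$. Write

$$\varphi_l=\exp(i\varepsilon\omega_lt),\qquad k_l=\sqrt{\varepsilon\rho_l},\qquad b_l=\sqrt{s_l}f_l+\sqrt{n_l}g_l,\qquad b=\sum_l\varphi_lb_l .$$

Let $B^*$ have columns $b,k_1f_1,\dots,k_5f_5$. These are linearly independent, and $\|b\|=1$. Let $A$ have columns

$$a=\sum_m\frac{\varphi_m\bar\gamma_m}{\sqrt{n_m}}\,g_m,\qquad \alpha_l=\frac1{k_l}\Big(f_l-\sqrt{s_l}\,\bar\varphi_l\sum_m\frac{\varphi_m\bar\zeta_{lm}\bar\gamma_m}{\sqrt{n_m}}\,g_m\Big).$$

Both matrices have period $2\pi/\varepsilon$, and $B$ is not constant.

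The first equation of (10), written by columns, is

$$\dot a=b-a-\sum_lk_l\sqrt{s_l}\,\varphi_l\alpha_l,\qquad \dot\alpha_l=k_lf_l-k_l\sqrt{s_l}\,\bar\varphi_la-k_l^2\alpha_l .$$

The components along the $f_m$ vanish on both sides. The components along the $g_m$ reduce to the complex conjugates of the definitions of $\gamma_m$ and $\zeta_{lm}$, respectively. So this equation holds.

For the second equation, $f_l^*a=0$ and $k_lf_l^*\alpha_m=\delta_{lm}$. Hence the last five rows of $Id-BA$ vanish, in agreement with the last five rows of $B$ being constant. The first row requires $\dot b=\Sigma(b-B^*A^*b)$. Since $a^*b=\sum_m\gamma_m$ and $k_l\alpha_l^*b=\sqrt{s_l}\,\varphi_lY_l$, we have

$$b-B^*A^*b=\sum_l\varphi_lv_l,\qquad v_l=d\,b_l-\sqrt{s_l}\,Y_lf_l .$$

It is thus enough that $\Sigma v_l=u_l$ for every $l$, where $u_l=i\varepsilon\omega_lb_l$. Now $b_l^*v_l=w_l$, so (11) says that $u_l^*v_l$ is real and positive. On the plane spanned by $f_l$ and $g_l$, define

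$$\Sigma=\frac{u_lu_l^*}{u_l^*v_l}+\tau_l\Big(Id-\frac{v_lv_l^*}{\|v_l\|^2}\Big),\qquad\tau_l>0 .$$

This block is positive definite and sends $v_l$ to $u_l$. The block diagonal matrix $\Sigma$ therefore gives a solution of (10).

The parameters chosen below also satisfy $d\ne0$, so $g_l^*v_l\neq0$. As $\tau_l\to\infty$, the larger eigenvalue of block $l$ tends continuously to infinity. Its eigenvector tends to the direction orthogonal to $v_l$, which has a nonzero $f_l$ coordinate. We can therefore choose large $\tau_l$ for which these five eigenvalues coincide. The last five rows of $B$ show that $B$ is injective on the resulting eigenspace, which has complex dimension 5. This gives the last assertion of the theorem.

### A3. Choice of the Parameters

It remains to satisfy (11) with $d\neq0$. Summing the $w_l$, and using the definition of $\gamma_m$ with $\sum_l(s_l+n_l)=1$, gives

$$\sum_lw_l=-i\varepsilon\sum_m\omega_m\gamma_m. \tag{12}$$

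Fix $s\in(0,\frac15)$ and positive numbers $x_l$, to be specified below. Put

$$\gamma=\frac{\frac15-s}{1-s}>0,\qquad d_0=1-5\gamma>0,\qquad \rho_l=\frac{\eta x_l}{s},\qquad \varepsilon=\eta\theta .$$

We have $\zeta_{ll}=1$ and, for $l\ne m$,

$$\zeta_{lm}=-\frac{i\eta x_l}{s(\omega_l-\omega_m)}+O(\eta^2).$$

All the quantities $\gamma_m,d,Y_l,w_l$ are real analytic in $(\eta,\theta,s_1,\dots,s_5)$ near $\eta=0$. At $\eta=0$, the number $\gamma_m=(\frac15-s_m)/(1-s_m)$ is real, and $s_lY_l=\frac15-\gamma_l$. When $s_l=s+O(\eta)$ for all $l$, expansion of the denominator of $\gamma_m$ gives

$$\operatorname{Im}\gamma_m=\frac{\eta\gamma H_m}{1-s}+O(\eta^2),\qquad H_m=\theta\omega_m+\sum_{l\ne m}\frac{x_l}{\omega_m-\omega_l}. \tag{13}$$

Let $\theta_0$ be the unique value of $\theta$ for which $\sum_m\omega_mH_m=0$.

Consider the following six real equations in $s_1,\dots,s_5,\theta$:

$$\frac{d_0}5-s_l\operatorname{Re}Y_l=0\quad(1\le l\le5),\qquad \frac1\eta\sum_m\omega_m\operatorname{Im}\gamma_m=0. \tag{14}$$

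The last left side extends analytically to $\eta=0$. At $\eta=0$, the first five left sides equal $\gamma_l-\gamma$, so the system has the solution $s_l=s$, $\theta=\theta_0$. Its Jacobian there is triangular. The diagonal entries are $-\frac45(1-s)^{-2}$, five times, and $\gamma(1-s)^{-1}\sum_m\omega_m^2$.

By the implicit function theorem, (14) has a solution $s_l=s+O(\eta)$, $\theta=\theta_0+O(\eta)$ for all small $\eta$. Along this solution,

$$\operatorname{Re}w_l=\tfrac15(\operatorname{Re}d-d_0)$$

does not depend on $l$. By (12) and (14), these five real parts sum to zero. Hence they all vanish, and $\operatorname{Re}d=d_0>0$.

For the imaginary parts, let $S_l=\sum_{m\ne l}(\omega_l-\omega_m)^{-1}$ and evaluate $H_m$ at $\theta_0$. Then (13) gives

$$\operatorname{Im}w_l=\frac{\eta\gamma}{5(1-s)}\,\kappa_l+O(\eta^2),\qquad \kappa_l=5sH_l-\sum_mH_m-5(1-s)x_lS_l .$$

So we only need to choose $\omega_l$, $x_l$, and $s$ such that $\theta_0>0$ and $\omega_l\kappa_l>0$ for every $l$. These are strict inequalities between continuous functions of $s$ and $x$. It is therefore enough to verify them at the boundary values

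$$s=\tfrac15,\qquad x=\big(0,1,0,0,\tfrac1{10}\big).$$

Take $\omega=(-2,-1,1,j,j+1)$ with $j$ a large integer. The equation for $\theta_0$ reads

$$\theta_0\,(2j^2+O(j))=\frac j{10}+O(1),$$

so $j\theta_0\to\frac1{20}$. Consequently, as $j\to\infty$,

$$H\to\Big(-1,\ 0,\ \frac12,\ -\frac1{20},\ \frac1{20}\Big),\qquad S_2\to\frac12,\qquad S_5\to1,$$

and

$$\kappa\to\Big(-\frac12,\ -\frac32,\ 1,\ \frac9{20},\ \frac3{20}\Big).$$

These signs agree with those of $\omega$.

Fix $j$ large enough. Then take $x_1,x_3,x_4$ small and positive, and $s$ slightly below $\frac15$. Finally take $\eta>0$ small. All the parameters of Section A2 are then admissible, and (11) holds with $d\ne0$. ∎

## References

[1] G. E. Hinton and J. L. McClelland. Learning representations by recirculation. In *Neural Information Processing Systems*, pages 358–366, 1988.

[2] P. Baldi and P. Sadowski. Learning in the machine: Recirculation is random backpropagation. *Neural Networks*, 2018. doi:10.1016/j.neunet.2018.09.006.

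[3] T. P. Lillicrap, D. Cownden, D. B. Tweed, and C. J. Akerman. Random synaptic feedback weights support error backpropagation for deep learning. *Nature Communications*, 7, 2016.

[4] P. Baldi, P. Sadowski, and Z. Lu. Learning in the machine: Random backpropagation and the deep learning channel. *Artificial Intelligence*, 2018. arXiv:1612.02734.

[5] M. Girotti, I. Mitliagkas, and G. Gidel. Convergence analysis and implicit regularization of feedback alignment for deep linear networks. arXiv:2110.10815, 2021.

[6] M. Tavakoli, P. Sadowski, and P. Baldi. Tourbillon: a physically plausible neural architecture. arXiv:2107.06424, 2021.

[7] G. Dellaferrera and G. Kreiman. Error-driven input modulation: Solving the credit assignment problem without a backward pass. arXiv:2201.11665, 2022.

[8] R. Srinivasan, F. Mignacco, M. Sorbaro, M. Refinetti, A. Cooper, G. Kreiman, and G. Dellaferrera. Forward learning with top-down feedback: Empirical and analytical characterization. In *ICLR*, 2024. arXiv:2302.05440.

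[9] B. Bah, H. Rauhut, U. Terstiege, and M. Westdickenberg. Learning deep linear neural networks: Riemannian gradient flows and convergence to global minimizers. arXiv:1910.05505, 2019.

[10] D. Lipshutz and R. J. Lipshutz. Global stability of a Hebbian/anti-Hebbian network for principal subspace learning. arXiv:2601.13170, 2026.

[11] A. J. Bell and T. J. Sejnowski. An information-maximization approach to blind separation and blind deconvolution. *Neural Computation*, 7(6):1129–1159, 1995.

[12] P. Baldi and K. Hornik. Neural networks and principal component analysis: Learning from examples without local minima. *Neural Networks*, 2(1):53–58, 1989.
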